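# Reference Points and Learning: An Elementary Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beggs (2015) shows that an agent who adjusts reference points in response to gains and losses learns recursive preferences. Convergence is local for smooth gain-loss functions and global when gains depend only on differences. This paper derives both results from one short argument, which needs no smoothness and gives global convergence with probability one in both cases.

Keywords: reference points, reinforcement learning, certainty equivalents

JEL Nos: D83, D87

## 1. Introduction

If outcomes are judged against reference points, as in Kahneman and Tversky (1979), it matters where the reference points settle when they are learned from experience. Beggs (2015) studies this question for temporal-difference learning with a non-linear gain-loss function. His main result is that the learned values converge to a recursive utility of the Epstein and Zin (1989) type. His Theorem 2 covers continuously differentiable gain-loss functions with a translation-subinvariant certainty equivalent, and gives convergence with high probability from nearby initial values. His Theorem 3 gives global convergence when gains depend only on the difference between outcome and reference point. He leaves global convergence in the general case open.

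This paper proves a single theorem containing both results, with global convergence throughout. The proof rests on one identity: expected gain is a positive multiple of the gap between the certainty equivalent and the reference point. The multiple varies, but only between fixed bounds, so it can be treated as part of the step size. The learning rule then becomes a process of averaging. The only theorems used without proof are the contraction mapping theorem and the convergence theorem for square-integrable martingales.

In machine learning the closest results are those of Mihatsch and Neuneier (2002), for piecewise-linear functions of the difference, and Shen et al. (2014), for non-linear ones. A revision of Beggs's paper appeared as Beggs (2022). I have not examined its proofs, and all theorem numbers and comparisons refer to the 2015 text.

Section 2 compares the argument with earlier ones and Section 3 sets out the model. Section 4 introduces two lemmas in a static setting. Section 5 gives the main theorem, Section 6 some extensions, and Section 7 a summary. Proofs are in the Appendix.

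## 2. Background

Beggs's two theorems have separate proofs. For the local one he passes to a differential equation, shows that its Jacobian has a negative dominant diagonal, and applies a theorem of Benaïm (1999) on convergence to attractors. For the global one he follows Mihatsch and Neuneier (2002). He constructs an auxiliary operator with a small parameter, proves it a contraction by a non-smooth mean value theorem, and applies the theorem of Tsitsiklis (1994) on asynchronous stochastic approximation. The proof of that theorem in turn needs a rescaling argument for boundedness, an auxiliary recursion for the noise, and an induction over shrinking boxes.

More elementary treatments exist for related algorithms. Regehr and Ayoub (2021) treat ordinary Q-learning, using an auxiliary decision process and the Robbins-Monro theorem. Chandak (2026) obtains finite-time bounds for contractions by subtracting an averaged noise sequence, with a deterministic step size common to all coordinates.

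The proof here uses no differential equation, no derivative, no operator other than the Bellman operator, and no theorem of stochastic approximation. Its ingredients are, however, familiar:

- Slope bounds on a regression function go back to Robbins and Monro (1951). Mihatsch and Neuneier (2002) and Beggs (2015) use difference quotients to compare two value functions.
- Boundedness by weighted averages is known for ordinary Q-learning (Gosavi (2006)).
- Adding the tail of the noise series to the iterate is the perturbed-state device described by Kushner and Yin (1997). Deterministic arguments along a sample path also appear in Kulkarni and Horn (1996).

The saving comes from taking the difference quotient between the current reference point and the current certainty equivalent. Only one argument of the gain-loss function then changes, so it does not matter whether the function depends on differences.

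## 3. General Model

The agent follows a fixed policy in the following environment:

- The state $s_t$, $t=0,1,\dots$, is a Markov chain on a finite set $S$ with transition matrix $P$.
- The chain is ergodic, that is irreducible and aperiodic, so some power of $P$ has all its entries positive.
- The payoff in state $s$ is $R(s)$ and the discount factor is $\beta\in[0,1)$.

Write $\mathcal F_t$ for the information in $s_0,\dots,s_t$, and $E_s$ for expectation over the successor $s'$ of state $s$. The norm on $\mathbb R^S$ is the maximum norm, and inequalities between vectors are coordinatewise.

Starting from given values $V_0\in\mathbb R^S$, the agent learns by the rule

$$V_{t+1}(s)=V_t(s)+\alpha_t^s\,\Psi\big(\beta V_t(s_{t+1}),\,V_t(s)-R(s)\big),\tag{1}$$

where $\alpha_t^s=\alpha_t$ if $s_t=s$ and $\alpha_t^s=0$ otherwise. This is equation (28) of Beggs (2015). Here $\Psi(x,\mu)$ is the gain from outcome $x$ at reference point $\mu$. The next two assumptions are his Assumptions 1 and 3.

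**Assumption 1** *$\Psi(x,x)=0$ for all $x$, and $\Psi$ is non-decreasing and Lipschitz in $x$. There are constants $0<k\le K$ such that for all $x$ and all $\mu<\mu'$,*

$$k(\mu'-\mu)\le\Psi(x,\mu)-\Psi(x,\mu')\le K(\mu'-\mu).$$

**Assumption 2** *The numbers $\alpha_t$ are non-negative, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.*

The martingale convergence theorem (Williams (1991), Section 12.13) will be used in the following form.

**(M)** *Let $(\mathcal G_t)$ be a filtration and let $u_t$ be square-integrable and $\mathcal G_{t+1}$-measurable. If $\sum_tE(u_t^2\mid\mathcal G_t)<\infty$ almost surely, then $\sum_t\big(u_t-E(u_t\mid\mathcal G_t)\big)$ converges almost surely.*

In every application below each $u_t$ takes finitely many values, so integrability is automatic.

## 4. Learning in a Static Environment

Consider first a single lottery $X$ with finitely many outcomes. Its generalized certainty equivalent $GC(X)$, in the sense of Chew (1989), is the reference point $\mu$ at which $E\Psi(X,\mu)=0$.

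**Lemma 1** *Under Assumption 1, $GC(X)$ exists and is unique, and for every $\mu$*

$$E\Psi(X,\mu)=c\,\big(GC(X)-\mu\big)\qquad\text{for some }c\in[k,K].\tag{2}$$

*Moreover $GC(x)=x$ for a sure outcome $x$, and $X\le Y$ implies $GC(X)\le GC(Y)$.*

The second lemma is deterministic. A sequence which keeps moving part of the way towards a target ends up within the limiting range of the target, even if it is disturbed by the terms of a convergent series.

**Lemma 2** *Let real sequences satisfy $x_{t+1}=x_t+w_t(z_t-x_t)+e_t$, where $w_t\in[0,1]$ for all large $t$, $\sum_tw_t=\infty$ and $\sum_te_t$ converges. Then*

$$\liminf z_t\le\liminf x_t\le\limsup x_t\le\limsup z_t .$$

To see how the lemmas combine, let $x_{t+1}=x_t+\alpha_t\Psi(X_{t+1},x_t)$, where the $X_t$ are independent copies of $X$. Apply (2) to the realized outcome. Once $K\alpha_t\le1$, it shows that $x_{t+1}$ lies between $x_t$ and $X_{t+1}$. The sequence is therefore bounded, and by (M) its unexpected changes form a convergent series. Now apply (2) to the lottery. The expected change is $w_t(GC(X)-x_t)$ with $k\alpha_t\le w_t\le K\alpha_t$, so Lemma 2 gives $x_t\to GC(X)$ almost surely. This is Beggs's Theorem 1.

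## 5. Learning in a Dynamic Environment

Let $GC_s$ be the certainty equivalent formed with $E_s$, and define the Bellman operator

$$\Theta V(s)=R(s)+GC_s\big(\beta V(s')\big).$$

Identity (2) becomes

$$E_s\Psi\big(\beta V(s'),V(s)-R(s)\big)=c\,\big(\Theta V(s)-V(s)\big),\qquad c\in[k,K].\tag{3}$$

Expected gains therefore vanish in every state exactly when $V$ solves the recursive utility equation

$$V=\Theta V.\tag{4}$$

The certainty equivalent is *translation-subinvariant* if $GC(X+d)\le GC(X)+d$ for all lotteries $X$ and constants $d\ge0$. This will be needed only for the $GC_s$.

**Theorem 1** *Let Assumptions 1 and 2 hold and let the certainty equivalent be translation-subinvariant. Then (4) has a unique solution $V^*$, and from every $V_0$ the values generated by (1) converge to $V^*$ with probability 1.*

Beggs's Theorem 2 follows, with the whole space as the neighborhood and without differentiability. His Theorem 3 is the case $\Psi(x,\mu)=\Phi(x-\mu)$, where $\Phi(0)=0$ and the difference quotients of $\Phi$ lie between two positive constants. Assumption 1 then holds. So does subinvariance, with equality, because adding $d$ to both $X$ and $\mu$ leaves $E\Phi(X-\mu)$ unchanged.

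The argument is the static one with a moving target. By (3), $V_t(s)$ moves on average towards $\Theta V_t(s)$. The error in this target is at most $\beta$ times the largest error in the current values. By Lemma 2 the long-run error is then at most $\beta$ times itself, and so is zero.

## 6. Extensions

Theorem 1 does not depend on anything in this section.

### 6.1 Non-additive Preferences

Let $W$ be an intertemporal aggregator and put $W_s(y)=W(R(s),y)$. The utility equation is now $V(s)=W_s(GC_s(V(s')))$ and the learning rule is

$$V_{t+1}(s)=V_t(s)+\alpha_t^s\,\Psi\big(V_t(s_{t+1}),\,W_s^{-1}(V_t(s))\big).\tag{5}$$

This matches Beggs's equations (42) and (44). His (43) has an additional factor $\beta$, which appears to be a misprint.

**Theorem 2** *Retain the hypotheses of Theorem 1. Suppose every $W_s$ maps an interval $J$ into itself, with difference quotients on $J$ in $[\ell,\beta]$, where $0<\ell\le\beta<1$. Suppose also that either*

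*(a) $J=\mathbb R$, or*

*(b) $J$ is compact, $V_0(s)\in W_s(J)$ for all $s$, and $K\alpha_t\le\ell$ for all $t$.*

*Then the values generated by (5) converge with probability 1 to the unique solution of the utility equation in $J^S$.*

Beggs's Theorem 4 assumes that $W_s$ is an increasing contraction with a continuously differentiable inverse. On the real line every sufficiently large $J=[-B,B]$ then has the required properties, and the initial values allowed in (b) include a neighborhood of the solution. His statement has no bound on the step sizes, but some such condition is needed. In the example at the end of the Appendix, the values diverge with probability above $1/3$ even when they start at the solution.

### 6.2 The Role of Subinvariance

Beggs reports numerical evidence that subinvariance may be unnecessary. In fact it serves only to make the solution unique.

**Theorem 3** *Under Assumptions 1 and 2, if (4) has only one solution then the values generated by (1) converge to it with probability 1 from every $V_0$.*

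This includes his Corollary 1, whose hypothesis makes $\Theta$ a contraction. The proof compares upper and lower limits in the manner of Barles and Souganidis (1991). Tsitsiklis (1994) has a related result for monotone maps which satisfy a subinvariance condition.

### 6.3 Step Sizes, Random Payoffs and Action Choice

Ergodicity and Assumption 2 are used only to ensure that, almost surely,

$$\sum_t\alpha_t^s=\infty,\qquad\sum_t(\alpha_t^s)^2<\infty\qquad\text{for all }s.\tag{6}$$

Theorem 1 therefore holds for any non-negative step sizes which are functions of the history to date, vanish when $s\ne s_t$, and satisfy (6). This gives Beggs's Theorem 6.

An irreducible chain of period $q$ is also covered, provided $\sum\alpha_t$ diverges on each residue class modulo $q$. In Step 3 of the proof, condition on $s_0$, take $n$ to be a large multiple of $q$, and choose the progression among the dates at which the chain is in the cyclic class of $s$. Without the proviso, some value might never be revised.

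For random payoffs $R(s,s')$ and gains $\Phi(R(s,s')+\beta V(s')-V(s))$, the same proof applies with $\Theta V(s)=GC_s(R(s,s')+\beta V(s'))$. For Q-learning, index the values by action-state pairs, include the actions up to date $t$ in $\mathcal F_t$, assume (6) for each pair, and replace $V(s')$ by $\max_{a'}Q(a',s')$. Taking this maximum increases neither norms nor distances, so every estimate is preserved. These two observations give his Theorems 5 and 7.

## 7. Conclusion

After a change of step size, learning from gains and losses is averaging towards a certainty equivalent. Convergence to recursive preferences follows directly, from any initial reference points and whether or not the gain-loss function has kinks.

## Appendix

**Proof of Lemma 1**

All difference quotients of $f(\mu)=E\Psi(X,\mu)$ lie in $[-K,-k]$. So $f$ is continuous, decreases strictly from $+\infty$ to $-\infty$, and has exactly one zero, $GC(X)$. Taking the difference quotient between $\mu$ and this zero gives (2). If the two coincide, any $c$ will do.

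Since $\Psi(x,x)=0$, we have $GC(x)=x$. If $X\le Y$ then $E\Psi(Y,GC(X))\ge E\Psi(X,GC(X))=0$, so $GC(Y)\ge GC(X)$ by (2). ∎

**Proof of Lemma 2**

Put $r_t=\sum_{j\ge t}e_j$ and $y_t=x_t+r_t$. Then $r_t\to0$ and

$$y_{t+1}=(1-w_t)y_t+w_t(z_t+r_t).$$

Let $b>\limsup z_t$. From some date $T$ onwards $z_t+r_t\le b$ and $w_t\in[0,1]$, so $y_{t+1}-b\le(1-w_t)(y_t-b)$. Since $\sum w_t=\infty$,

$$y_t-b\le(y_T-b)\prod_{j=T}^{t-1}(1-w_j)\longrightarrow0.$$

Hence $\limsup x_t=\limsup y_t\le b$. Changing signs gives the lower bound. ∎

**Proof of Theorem 1**

*Step 1: the solution.* Let $d=\|U-V\|$. Then $\beta U\le\beta V+\beta d$, so monotonicity and subinvariance give $\Theta U\le\Theta V+\beta d$. By symmetry $\|\Theta U-\Theta V\|\le\beta\|U-V\|$. Hence $\Theta$ has a unique fixed point $V^*$.

*Step 2: the values are bounded.* By (2) for a sure outcome,

$$V_{t+1}(s)-V_t(s)=c\,\alpha_t^s\big(R(s)+\beta V_t(s_{t+1})-V_t(s)\big)\qquad\text{for some }c\in[k,K].\tag{7}$$

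From some date $T$ onwards $K\alpha_t^s\le1$ for all $s$, so $V_{t+1}(s)$ lies between $V_t(s)$ and $R(s)+\beta V_t(s_{t+1})$. Put $B=\max\{\|V_T\|,\|R\|/(1-\beta)\}$. Since $\|R\|+\beta B\le B$, induction gives $\|V_t\|\le B$ for all $t\ge T$.

*Step 3: every state receives infinite weight.* Choose $n$ and $\eta>0$ so that all entries of $P^n$ are at least $\eta$. Choose a progression $t_j=t_0+jn$ with $\sum_j\alpha_{t_j}=\infty$. The variables $u_j=\alpha^s_{t_{j+1}}$ satisfy

$$u_j^2\le\alpha_{t_{j+1}}^2,\qquad E(u_j\mid\mathcal F_{t_j})\ge\eta\,\alpha_{t_{j+1}}.$$

By (M), $\sum_ju_j=\infty$ almost surely, and hence $\sum_t\alpha_t^s=\infty$.

*Step 4: convergence.* Fix $s$ and now let $u_t=V_{t+1}(s)-V_t(s)$. By (7), $|u_t|\le K\alpha_t^s(\|R\|+2\|V_t\|)$. This bound is $\mathcal F_t$-measurable and, by Step 2, square-summable. So by (M) the terms $e_t=u_t-E(u_t\mid\mathcal F_t)$ almost surely form a convergent series. By (3),

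$$V_{t+1}(s)=V_t(s)+w_t\big(\Theta V_t(s)-V_t(s)\big)+e_t,\qquad k\alpha_t^s\le w_t\le K\alpha_t^s .$$

Here $w_t\to0$, and $\sum w_t=\infty$ by Step 3. Lemma 2 shows that almost surely, for every $s$,

$$\liminf\Theta V_t(s)\le\liminf V_t(s)\le\limsup V_t(s)\le\limsup\Theta V_t(s).\tag{8}$$

Let $L=\limsup\|V_t-V^*\|$, which is finite by Step 2. By Step 1 the outer terms of (8) lie within $\beta L$ of $V^*(s)$. Since $S$ is finite, $L\le\beta L$, and so $L=0$. ∎

**Proof of Theorem 2**

Let $D=\prod_sW_s(J)$, a closed subset of $J^S$, and redefine $\Theta V(s)=W_s(GC_s(V(s')))$. If $X$ takes values in $J$ then $GC(X)\in J$, by Lemma 1. So $\Theta$ maps $J^S$ into $D$, and it is a $\beta$-contraction as in Step 1. For such $X$ and for $v\in W_s(J)$, (2) and the slope bounds on $W_s$ give

$$E\Psi\big(X,W_s^{-1}(v)\big)=c\,\big(W_s(GC(X))-v\big),\qquad c\in[k/\beta,\,K/\ell].$$

Thus the analogues of (3) and (7) hold with these constants, and with $W_s(V_t(s_{t+1}))$ in place of $R(s)+\beta V_t(s_{t+1})$.

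In case (a), Step 2 applies with $\max_s|W_s(0)|$ in place of $\|R\|$. In case (b), each updated value is a weighted average of two points of $W_s(J)$, so $V_t$ stays in the compact set $D$. Steps 3 and 4 then apply, with the bound $|u_t|\le(K/\ell)\,\alpha_t^s\max_{s'}|W_s(V_t(s'))-V_t(s)|$. ∎

**Proof of Theorem 3**

Step 2 and (8) were proved without subinvariance. By Lemma 1, $\Theta$ is monotone and maps $[-B,B]^S$ into itself whenever $B\ge\|R\|/(1-\beta)$. It is continuous, because (2) gives $k|GC(Y)-GC(X)|\le|E\Psi(Y,GC(X))|$, which tends to zero as $Y\to X$.

Fix a path on which (8) holds and let $\overline V=\limsup V_t$, coordinatewise. Then

$$\overline V\le\limsup_t\Theta V_t\le\lim_t\Theta\Big(\sup_{j\ge t}V_j\Big)=\Theta\overline V .$$

The sequence $\Theta^n\overline V$ is therefore non-decreasing and bounded. Its limit is a fixed point, and so equals the unique solution $V^*$. Hence $\overline V\le V^*$. Symmetrically, $\liminf V_t\ge V^*$. ∎

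**Example for Section 6.1**

Take two states with all transition probabilities $1/2$. Let $R=(3,-3)$, $\Psi(x,\mu)=x-\mu$ and $\alpha_t=10/(t+1)$, and let $W(r,\cdot)$ be the inverse of $z\mapsto z^3+2z-r$. The hypotheses of Beggs's Theorem 4 hold and the solution is $V^*=(1,-1)$. Start at $V_0=V^*$, so that $\|V_1\|\ge9$.

Write $v=V_t(s_t)$ and $v'=V_t(s_{t+1})$. Rule (5) replaces $v$ by $v+\alpha_t(v'-v^3-2v+R(s_t))$. If $|v|\ge\max\{4,t+1\}$ and $|v'|\le2|v|$, the new value has modulus at least

$$\frac{10}{|v|}\big(|v|^3-3\big)-|v|\ge2|v|.$$

In particular the norm cannot fall at a date when $\|V_t\|\ge\max\{4,t+1\}$, so $\|V_2\|\ge4$.

Suppose $n\ge1$, $M=\|V_{2^n}\|\ge2^{n+1}$, and both states occur in the block of dates $2^n\le t<2^{n+1}$. The norm does not fall during the block. Take a coordinate which has modulus $M$ at the start of the block. At its first update in the block, either the norm already exceeds $2M$ or this coordinate at least doubles in modulus. Hence $\|V_{2^{n+1}}\|\ge2M$.

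By induction, $\|V_t\|\to\infty$ whenever every block contains both states. This event has probability at least $1-\sum_{n\ge1}2^{1-2^n}>1/3$.
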